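\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\Cov}{Cov}

\title{Large-Signal Risk Determines the Tail of a Shrinkage Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kulkarni, DasGupta and Vidakovic showed that, under a Gaussian likelihood and a spherically symmetric prior with a smoothly regularly varying tail, the risk of the posterior mean tends to $p\sigma^2$ for large signals. We replace their hypotheses by a necessary and sufficient condition on an arbitrary prior, and then analyze the next term of the risk. Our main result is a converse that needs no density, smoothness or spherical symmetry. If the risk at distance $r$ in direction $e$ is $p\sigma^2+\sigma^4V(e)/r^2+o(r^{-2})$, then the prior is multivariate regularly varying. Its tail index is determined by the lowest eigenvalue of $-4\Delta+V$ on the sphere, and its directional density is the square of the ground state. A continuous $V$ occurs for some proper prior exactly when this eigenvalue is at least $p(4-p)$, and it then occurs for a ratio-generated prior. For ratio priors with a smooth numerator, such as a normal or Cauchy one, and any denominator, regular variation, the expansion of the posterior mean and the expansion of the risk are equivalent.
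\end{abstract}

\section{Introduction}
\label{sec:intro}

Many problems of sparse estimation reduce, coefficient by coefficient or block by block, to the normal means model
\begin{equation}
D\mid\theta\sim N_p(\theta,\sigma^2I_p),\qquad\theta\in\R^p.
\label{eq:model}
\end{equation}
A shrinkage prior should pull small observations toward zero and leave large ones nearly intact. The horseshoe of \citet{CPS} does both. \citet{KDV} place it in the class of ratio-generated priors, the laws of $\Theta=X/Y$ with $X\in\R^p$ and $Y\in\R$ independent. Their principal inferential result, Theorem~5 on large-signal robustness, expands the posterior mean at infinity and shows that its risk tends to $p\sigma^2$. It assumes spherical symmetry and a condition on the derivative of the prior density, which they verify case by case.

The response of a posterior mean to a large observation has been studied at least since \citet{Dawid}. For $p=1$, \citet{KM} give a necessary and sufficient condition for the shrinkage to vanish, under regularity conditions on the prior. \citet{Hartigan} characterizes the priors whose posterior is asymptotically normal in the different limit $\sigma\to0$. For scalar normal scale mixtures, regular variation yields the leading shrinkage term \citep{PS,BP} and a second-order expansion of the posterior mean squared error \citep{HIS}. On the frequentist side, \citet{Brown} relates bounded risk to bounded shrinkage, and \citet{Berger} approximates the risk of smooth estimators at infinity. Principal eigenfunctions and positive solutions of Schr\"odinger equations appear in the second-order decision theory of \citet{Bickel} and \citet{Levit}, which is the closest precedent for the role they play below. We ask which priors produce a given large-signal risk. To our knowledge, regular variation of a prior has not previously been deduced from its risk function.

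The first contribution is an exact form of the robustness theorem. For any prior on $\R^p$, the risk tends to $p\sigma^2$ if and only if the shrinkage vanishes at infinity, and this happens if and only if the prior is locally flat there.

The second, and main, contribution concerns the term of order $\norm{\theta}^{-2}$ in the risk. We prove that its existence forces the prior to be regularly varying, and we recover the tail index and the directional distribution from it. We also determine when this term exists and which functions it can be.

The third concerns ratio priors. For a class of smooth numerators we remove every smoothness requirement on the denominator, which need not have a density. Regular variation of the induced distribution is then necessary and sufficient for each expansion.

Section~\ref{sec:benchmark} recalls the theorem to be improved. Section~\ref{sec:flat} treats the limit of the risk, Section~\ref{sec:second} its second-order term, and Section~\ref{sec:ratio} ratio priors. Section~\ref{sec:discussion} discusses the results, and the Appendix contains the proofs.

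\section{The Spherical Benchmark}
\label{sec:benchmark}

A \emph{prior} is any Borel probability measure $\Pi$ on $\R^p$. Let $m$ be the marginal density of $D$ in \eqref{eq:model}. The posterior mean, in the form given by \citet{Brown}, and its risk are
$$
\widehat\theta(d)=d+\sigma^2\nabla\log m(d),
\qquad
R(\theta)=E_\theta\|\widehat\theta(D)-\theta\|^2.
$$
Theorem~5 of \citet{KDV} assumes that $\Pi$ has a density $h(\norm{\theta})$, with $h$ eventually positive and continuously differentiable, and that
\begin{equation}
rh'(r)/h(r)\longrightarrow-(p+\beta),\qquad r\to\infty,
\label{eq:smooth}
\end{equation}
for some $\beta>0$. Its conclusion is that, at infinity,
\begin{equation}
\widehat\theta(d)=d-\sigma^2(p+\beta)\frac{d}{\norm{d}^2}+o(\norm{d}^{-1}),
\qquad
R(\theta)\longrightarrow p\sigma^2.
\label{eq:benchmark}
\end{equation}
The theorem does not cover elliptical numerators, gives no rate for the risk, and has no converse. Its two assertions are special cases of Proposition~\ref{prop:direct} and Theorem~\ref{thm:first}, respectively.

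\section{Local Flatness and the Limiting Risk}
\label{sec:flat}

Write $B(x,s)$ for the open ball with center $x$ and radius $s$. The following notion is a counterpart, at infinity, of the local uniformity of \citet{Hartigan}.

\begin{definition}[Locally flat prior]
A prior is \emph{locally flat} if $\Pi\{B(x,1)\}>0$ for all large $\norm{x}$ and, for every $z\in\R^p$ and $s>0$,
$$
\frac{\Pi\{B(x+z,s)\}}{\Pi\{B(x,1)\}}\longrightarrow s^p,\qquad\norm{x}\to\infty.
$$
\end{definition}

\begin{theorem}[Characterization of large-signal robustness]
\label{thm:first}
For every prior on $\R^p$ the following are equivalent, with limits taken as $\norm{\theta}\to\infty$ or $\norm{d}\to\infty$:
\begin{enumerate}
\item[(a)] $R(\theta)\to p\sigma^2$;
\item[(b)] $\widehat\theta(d)-d\to0$;
\item[(c)] the posterior law of $\Theta-d$ converges weakly to $N_p(0,\sigma^2I_p)$;
\item[(d)] $\Pi$ is locally flat.
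\end{enumerate}
When they hold, all moments converge in (c).
\end{theorem}

The least evident implication starts from (a), since pointwise risk can fall below $p\sigma^2$ as well as rise above it. We translate the marginal to infinity and show that the square root of any limit is a positive harmonic function, hence a constant. See Appendix~\ref{app:first}.

\begin{example}[Flat and non-flat tails]
A density asymptotic to $\norm{\theta}^{-\rho}L(\norm{\theta})C(\theta/\norm{\theta})$, with $L$ slowly varying and $C$ positive and continuous, is locally flat. Thus the risk limit in \eqref{eq:benchmark} needs neither symmetry nor \eqref{eq:smooth}. Densities proportional to $\exp(-\norm{\theta}^\gamma)$ with $0<\gamma<1$ are also locally flat. On the line, masses proportional to $k^{-2}$ at the points $\pm\sqrt k$ form a locally flat prior. The same masses at $\pm k$ do not, although that prior has a Cauchy-order tail.
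\end{example}

\section{Second-Order Risk and the Tail of the Prior}
\label{sec:second}

Theorem~\ref{thm:first} does not distinguish one locally flat tail from another. The next term of the risk does. Let $\Omega=\R^p\setminus\{0\}$, and let $\Sph$ be the unit sphere, with surface measure $\omega$ and Laplacian $\Delta_\Sph$. Laplacians are understood as distributions. When $p=1$, $\Omega$ is disconnected; from now on we then take priors to be symmetric, as \citet{KDV} do, functions on $\Sph$ to be constant, and $\Delta_\Sph=0$.

For $\beta\geq0$ and a positive continuous function $w$ on $\Sph$, put
$$
\psi(re)=r^{-(p+\beta)}w(e)^2,\qquad r>0,\ e\in\Sph,
$$
and
$$
c_p(\beta)=(p+\beta)(\beta+4-p)=(\beta+2)^2-(p-2)^2.
$$

\begin{definition}[Regularly varying prior]
Let $F(t)=\Pi\{t<\norm{\theta}\leq2t\}$. The prior is \emph{regularly varying} if $F$ is eventually positive and, as $t\to\infty$, the measures $\Pi(t\,\cdot)/F(t)$ converge vaguely on $\Omega$ to a Radon measure $\nu$ with $\nu(s\,\cdot)=s^{-\beta}\nu$ for all $s>0$ and some $\beta\geq0$. It has \emph{tail $(\beta,w)$} if $\nu$ has a density proportional to $\psi$.
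\end{definition}

For $\beta>0$, summation over dyadic shells shows that this is the usual multivariate regular variation. Tail $(\beta,w)$ then means that $P(\norm{\Theta}>r)$ is regularly varying with index $-\beta$ and that the direction of a large $\Theta$ has limiting density proportional to $w^2$. Normalizing by shells lets us include $\beta=0$.

We study the expansions
\begin{align}
\widehat\theta(d)&=d+\sigma^2\nabla\log\psi(d)+o(\norm{d}^{-1}),
&&\norm{d}\to\infty,
\label{eq:mean}\\
R(re)&=p\sigma^2+\frac{\sigma^4V(e)}{r^2}+o(r^{-2}),
&&r\to\infty,\ \text{uniformly in }e\in\Sph.
\label{eq:risk}
\end{align}
For constant $w$, \eqref{eq:mean} is the expansion in \eqref{eq:benchmark}. A continuous $V$ satisfying \eqref{eq:risk} is called the \emph{risk profile} of the prior. We begin with the elementary direction, which extends the convolution argument of \citet{KDV} and is proved in Appendix~\ref{app:direct}.

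\begin{proposition}[From the tail to the risk]
\label{prop:direct}
Let $\beta\geq0$ and let $w$ be positive and $C^1$. Suppose that, outside some ball, $\Pi$ has a positive $C^1$ density $\pi$ with
$\nabla\log\pi=\nabla\log\psi+o(\norm{\theta}^{-1})$.
Then \eqref{eq:mean} holds. If also $\Delta\pi$ and $\Delta_\Sph w$ are continuous and
$\Delta\pi/\pi=\Delta\psi/\psi+o(\norm{\theta}^{-2})$,
then \eqref{eq:risk} holds with
\begin{equation}
V=c_p(\beta)+4\,\frac{\Delta_\Sph w}{w}.
\label{eq:V}
\end{equation}
\end{proposition}

Equation \eqref{eq:V} says that $w$ is an eigenfunction of $-4\Delta_\Sph+V$. For any continuous $V$, this operator has an orthonormal basis of $C^1$ eigenfunctions. Its lowest eigenvalue $\lambda(V)$ is simple, with a positive eigenfunction $w_V$, the ground state. By orthogonality, every positive eigenfunction is a multiple of $w_V$. For constant $V$, $\lambda(V)=V$ and $w_V$ is constant.

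Put $Q(\theta)=\norm{\theta}^2\{R(\theta)-p\sigma^2\}/\sigma^4$. The Tauberian condition that we need is boundedness and slow oscillation:
\begin{equation}
\limsup_{\norm{\theta}\to\infty}|Q(\theta)|<\infty,
\qquad
\lim_{\varepsilon\downarrow0}\ \limsup_{\norm{\theta}\to\infty}\
\sup_{\norm{\theta'-\theta}\leq\varepsilon\norm{\theta}}|Q(\theta')-Q(\theta)|=0.
\label{eq:taub}
\end{equation}
We can now state the main result.

\begin{theorem}[From the risk to the tail]
\label{thm:main}
Let $\Pi$ be any prior.
\begin{enumerate}
\item[(i)] If $\Pi$ has risk profile $V$, then $\lambda(V)\geq p(4-p)$, and $\Pi$ is regularly varying with tail $(\beta,w)$, where
\begin{equation}
\beta=\sqrt{\lambda(V)+(p-2)^2}-2,\qquad w=w_V.
\label{eq:recover}
\end{equation}
Moreover, \eqref{eq:mean} holds in mean square over shells:
\begin{equation}
t^{2-p}\int_{t<\norm{x}<2t}
\|\widehat\theta(x)-x-\sigma^2\nabla\log\psi(x)\|^2\,dx\longrightarrow0,
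\qquad t\to\infty.
\label{eq:meansq}
\end{equation}
\item[(ii)] $\Pi$ has a risk profile if and only if it is regularly varying and \eqref{eq:taub} holds.
\item[(iii)] Every continuous $V$ with $\lambda(V)\geq p(4-p)$ is the risk profile of a ratio-generated prior.
\item[(iv)] If \eqref{eq:mean} holds for some $\beta\geq0$ and positive $w\in C^1$, then $\Pi$ has tail $(\beta,w)$.
\end{enumerate}
\end{theorem}

In particular, if $\norm{\theta}^2\{R(\theta)-p\sigma^2\}$ has a finite limit, the prior must be regularly varying and spherically symmetric in the scaling limit. In this weak form, both hypotheses of the benchmark theorem follow from the behavior of the risk. The proof, in Appendix~\ref{app:main}, rests on the following compactness statement.

\begin{lemma}[Scaling limits]
\label{lem:limit}
Let $\sigma=1$ and $\limsup_{\norm{\theta}\to\infty}|Q(\theta)|<\infty$. Suppose that $t_n\to\infty$ and that
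$W_n(x)=t_n^2\{R(t_nx)-p\}$ converges locally uniformly on $\Omega$ to a continuous $W$. Then there are constants $N_n>0$ and a positive $u\in C^1(\Omega)$ with
\begin{equation}
4\Delta u=Wu
\label{eq:schr}
\end{equation}
such that, along a subsequence, $\Pi(t_n\,\cdot)/N_n\to u^2\,dx$ vaguely on $\Omega$ and
$t_n(\nabla\log m)(t_n\,\cdot)\to2\nabla\log u$ in $L^2_\loc(\Omega)$.
\end{lemma}

The difficulty is that the risk is a Gaussian average of a nonlinear function of the score $\nabla\log m$. Rapid oscillations of the prior could disappear in the scaling limit while still contributing to the squared score. We therefore integrate the risk in two ways, against Lebesgue measure and against the prior itself. The squared score enters the two identities with opposite signs. One makes $u$ a supersolution of \eqref{eq:schr} and the other makes it a subsolution, which leaves no room for such a contribution. The details are in Appendix~\ref{app:limit}.

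\begin{remark}
Integrating \eqref{eq:V} shows that the average of $V$ over $\Sph$ exceeds $c_p(\beta)$ by the average of $4\norm{\nabla_\Sph\log w}^2$. For a given index, anisotropy therefore raises the average profile. The threshold $p(4-p)$ is negative exactly when $p\geq5$, consistent with the classical dimension threshold for proper Bayes minimax estimators \citep{S71,S72}.
\end{remark}

\begin{example}[The Tauberian condition cannot be dropped]
Let $p=\sigma=1$ and $\pi(\theta)\propto\theta^{-2}(1+|\theta|^{-3/2}\cos\theta)$ for $|\theta|\geq2$. This prior is regularly varying and even satisfies \eqref{eq:smooth}. Here $\pi''/\pi=-|\theta|^{-3/2}\cos\theta+O(\theta^{-2})$. Gaussian convolution multiplies a cosine by $\exp(-1/2)$, so
$$
m''(d)/m(d)=-\exp(-1/2)\,|d|^{-3/2}\cos d+O(d^{-2}),\qquad m'(d)/m(d)=O(|d|^{-1}).
$$
Stein's identity \eqref{eq:stein} gives
$R(\theta)=1-2\exp(-1)\,|\theta|^{-3/2}\cos\theta+O(\theta^{-2})$, and there is no risk profile.
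\end{example}

\section{Ratio-Generated Priors and Representative Examples}
\label{sec:ratio}

For ratio priors, a smooth numerator excludes such oscillations whatever the denominator. Suppose that $X$ has a density $f\in C^3(\Omega)$ and that, for some $K<\infty$ and $c\in(0,1)$,
\begin{equation}
\norm{x}^{p+j}\|\nabla^jf(x)\|\leq K\,P\bigl(c\norm{x}<\norm{X}<\norm{x}/c\bigr),
\qquad x\in\Omega,\quad j=0,1,2,3.
\label{eq:num}
\end{equation}
Every centered nonsingular normal or Student density qualifies, including the Cauchy. Near zero, the left side is $O(\norm{x}^p)$ and the right side has exactly that order. For a Student density with $k$ degrees of freedom, the same is true at infinity with $\norm{x}^{-k}$. For a normal density, the left side has Gaussian decay, and the right side decays more slowly once $c$ is small.

\begin{theorem}[Equivalence for ratio priors]
\label{thm:ratio}
Let $\Theta=X/Y$, where $X$ satisfies \eqref{eq:num} and $Y$ is any independent real random variable with $P(Y=0)=0$. For $\beta\geq0$ and positive $w\in C^2(\Sph)$, the following are equivalent:
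\begin{enumerate}
\item[(a)] the prior has tail $(\beta,w)$;
\item[(b)] the posterior mean satisfies \eqref{eq:mean};
\item[(c)] the risk satisfies \eqref{eq:risk} with $V$ given by \eqref{eq:V}.
\end{enumerate}
Suppose further that $\beta>0$, $f(x)=f(-x)$, $E\norm{X}^{\beta+\varepsilon}<\infty$ for some $\varepsilon>0$, and
$$
C_\beta(e)=\int_0^\infty y^{p+\beta-1}f(ye)\,dy>0,\qquad e\in\Sph.
$$
If $t\mapsto P(|Y|\leq t)$ is regularly varying at zero with index $\beta$, then (a)--(c) hold with $w^2=C_\beta$. For a normal numerator, this condition on $Y$ is also necessary.
\end{theorem}

The ratio inherits \eqref{eq:num} from its numerator, and this upgrades vague convergence of the rescaled prior to convergence with two derivatives. See Appendix~\ref{app:ratio}.

\begin{example}[Elliptical normal numerator]
Let $X\sim N_p(0,\tau^2\Sigma)$ and let $P(|Y|\leq t)$ be regularly varying at zero with index $\beta>0$. Put $\rho=p+\beta$. Then $\psi(\theta)\propto(\theta^\top\Sigma^{-1}\theta)^{-\rho/2}$, so
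$$
\widehat\theta(d)=d-\frac{\sigma^2\rho\,\Sigma^{-1}d}{d^\top\Sigma^{-1}d}+o(\norm{d}^{-1}),
\qquad
V(e)=\rho(\rho+4)\frac{e^\top\Sigma^{-2}e}{(e^\top\Sigma^{-1}e)^2}
-\frac{2\rho\operatorname{tr}\Sigma^{-1}}{e^\top\Sigma^{-1}e}.
$$
For the scalar horseshoe, $R(\theta)=\sigma^2+8\sigma^4/\theta^2+o(\theta^{-2})$.
\end{example}

\begin{example}[Cauchy/Cauchy and normal/log-Cauchy]
\citet{KDV} show that the spherical Cauchy/Cauchy prior has radial survival function asymptotic to a multiple of $(\log r)/r$. Hence (a) holds with $\beta=1$ and constant $w$, and
$$
R(\theta)=p\sigma^2+\frac{(p+1)(5-p)\sigma^4}{\norm{\theta}^2}+o(\norm{\theta}^{-2}).
$$
The limit is approached from above for $p\leq4$ and from below for $p\geq6$. Their scalar normal/log-Cauchy prior has density asymptotic to a multiple of $1/(|\theta|\log^2|\theta|)$. Thus $\beta=0$ and $V=3$, the smallest profile that Theorem~\ref{thm:main} allows for $p=1$.
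\end{example}

\section{Discussion and Conclusions}
\label{sec:discussion}

The first two terms of the large-signal risk describe the prior at two different scales. The limit $p\sigma^2$ is equivalent to flatness at the scale of the noise. The term of order $\norm{\theta}^{-2}$ identifies the prior at the scale of the signal, up to a slowly varying factor. Ratio priors realize every profile that a proper prior can have.

Two questions remain open. For general priors we have deduced the posterior-mean expansion from the risk only in the mean-square form \eqref{eq:meansq}, and we do not know whether it always holds pointwise. In addition, \eqref{eq:taub} is a condition on the risk, and it would be useful to have an equivalent condition on the prior. Neither issue arises for the ratio priors of Theorem~\ref{thm:ratio}.

\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
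\setcounter{subsection}{0}

By rescaling we take $\sigma=1$. Let $Z$ have the standard normal density $\phi$ on $\R^p$, and put
$$
\ell=\log m,\qquad a=\nabla\ell,\qquad\Ex=R-p.
$$
Write $E_d$ for posterior expectation given $D=d$, and $U=\Theta-d$. Completing the square gives
\begin{equation}
E_d\exp(z\cdot U)=\exp\{\norm{z}^2/2+\ell(d+z)-\ell(d)\},
\label{eq:mgf}
\end{equation}
so $E_dU=a(d)$ and $\Cov_d(U)=I_p+\nabla a(d)$. If $M=\sup\norm{a}$ is finite, \eqref{eq:mgf} implies
\begin{equation}
\sup_dE_d\exp(k\norm{U})<\infty\qquad\text{for every }k.
\label{eq:expmom}
\end{equation}
Each posterior cumulant, and hence each derivative of $a$, is then bounded. The identity of \citet{Stein} reads
\begin{equation}
\Ex=\phi*S,\qquad
S=2\Delta\ell+\norm{a}^2=\frac{2\Delta m}{m}-\norm{a}^2=\frac{4\Delta\sqrt m}{\sqrt m}.
\label{eq:stein}
\end{equation}
In particular, $R$ is bounded and continuous when $M<\infty$.

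\subsection{Proof of Theorem~\ref{thm:first}}
\label{app:first}

\begin{proof}
\emph{(a) implies (b).} We first bound $a$, as in the bounded-risk theorem of \citet{Brown}. The Jacobian of $\widehat\theta$ is a covariance matrix, so
$z\cdot\{\widehat\theta(\theta+z)-\widehat\theta(\theta)\}\geq0$. Hence
$$
\{Z\cdot a(\theta)\}_+\leq\norm{Z}\,\|\widehat\theta(\theta+Z)-\theta\|.
$$
Taking expectations and using Cauchy--Schwarz gives $\norm{a(\theta)}^2\leq2\pi pR(\theta)$. Since $a$ is continuous, (a) implies $M<\infty$.

Let $\norm{x_n}\to\infty$. The derivatives of $\ell$ are bounded, so along a subsequence $\ell(x_n+\cdot)-\ell(x_n)$ converges in $C^2_\loc(\R^p)$ to some $\ell_*$. The function $S_*=2\Delta\ell_*+\norm{\nabla\ell_*}^2$ is bounded and continuous. By \eqref{eq:stein}, (a) and dominated convergence, $\phi*S_*=0$ everywhere. Completeness of the normal location family gives $S_*=0$. Thus $\exp(\ell_*/2)$ is positive and harmonic on $\R^p$, and it is constant by Liouville's theorem. Therefore $a(x_n)\to\nabla\ell_*(0)=0$ along the subsequence. Since $(x_n)$ was arbitrary, (b) follows.

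\emph{(b) implies (a) and (c).} As in \citet{KDV}, $a$ is bounded and vanishes at infinity, so $E\norm{a(\theta+Z)}^2\to0$ and $R(\theta)=E\norm{Z+a(\theta+Z)}^2\to p$. Also $\ell(d+z)-\ell(d)\to0$ for each $z$. By \eqref{eq:mgf}, the posterior moment generating functions converge to that of $Z$, which gives (c) with all moments.

\emph{(c) implies (d).} The function $\mathbf 1_{B(z,s)}/\phi$ is bounded and almost everywhere continuous. Hence
$$
\frac{\Pi\{B(x+z,s)\}}{m(x)}
=E_x\frac{\mathbf 1_{B(z,s)}(U)}{\phi(U)}\longrightarrow\operatorname{vol}B(z,s).
$$
Divide by the same relation with $z=0$ and $s=1$.

\emph{(d) implies (b).} Let $b(x)=\Pi\{B(x,1)\}$. Choose $r_0$ so that $b(x)>0$ and $\Pi\{B(x,2)\}\leq(2^p+1)b(x)$ for $\norm{x}\geq r_0$. Let $b_1=b$ on this set and $b_1=1$ elsewhere. Being lower semicontinuous, $b$ has a positive minimum on $\{r_0\leq\norm{x}\leq r_0+1\}$. So there is $K\geq1$ with $b_1(y)\leq Kb_1(x)$ whenever $\norm{x-y}\leq1$. By iteration, the measures $\mu_x=\Pi(x+\cdot)/b(x)$ satisfy
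$$
\mu_x\{B(z,1)\}\leq K^{\norm{z}+1},\qquad\norm{x}\geq r_0,\quad z\in\R^p.
$$
They are therefore vaguely relatively compact. By (d), each limit as $\norm{x}\to\infty$ gives mass $s^p$ to every ball of radius $s$, so it is Lebesgue measure divided by $\operatorname{vol}B(0,1)$. The displayed bound extends the convergence to continuous integrands with Gaussian decay. Thus
$a(x)=\int z\phi(z)\,\mu_x(dz)\big/\int\phi(z)\,\mu_x(dz)\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:direct}}
\label{app:direct}

\begin{proof}
With a smooth cutoff, construct a positive function $\pi_1$ on $\R^p$ that has the regularity of $\pi$ and equals $\pi$ outside a ball. Then $\norm{\nabla\log\pi_1(x)}\leq K/(1+\norm{x})$ for some $K$. Consequently $\pi_1$ decays at most polynomially, and $T_d(z)=\pi_1(d+z)/\pi_1(d)$ satisfies $T_d(z)\leq\exp(K\norm{z})$ and $T_d(z)\to1$ as $\norm{d}\to\infty$. The signed measure $\Pi-\pi_1\,dx$ has compact support. Its contributions to $m$, $\nabla m$ and $\Delta m$ are therefore $O\{\exp(-\norm{d}^2/4)\}=o\{\pi(d)\norm{d}^{-2}\}$.

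Let $G$ be bounded with $G=G_0+o(\norm{x}^{-j})$, where $G_0$ is continuous on $\Omega$ and homogeneous of degree $-j\leq0$. Then $\norm{d}^j\{G(d+z)-G_0(d)\}\to0$ for each $z$, and $\norm{d}^j|G(d+z)|\leq C(1+\norm{z})^j$. Dominated convergence gives
\begin{equation}
\int\phi(z)G(d+z)T_d(z)\,dz=G_0(d)+o(\norm{d}^{-j}),
\label{eq:transfer}
\end{equation}
and the same holds with $T_d$ replaced by $1$.

Take $G=1$, and then the coordinates of $\nabla\pi_1/\pi_1$. This yields $m\sim\pi$ and \eqref{eq:mean}; in particular, $M<\infty$. Under the additional hypothesis, $G=\Delta\pi_1/\pi_1$ gives $\Delta m/m=\Delta\psi/\psi+o(\norm{d}^{-2})$. Hence
$S=4\Delta\sqrt\psi/\sqrt\psi+o(\norm{d}^{-2})$. In polar coordinates,
$$
\frac{4\Delta\sqrt\psi}{\sqrt\psi}(re)=\frac1{r^2}\left\{c_p(\beta)+4\frac{\Delta_\Sph w(e)}{w(e)}\right\}.
$$
Now \eqref{eq:risk} follows from \eqref{eq:stein} and from \eqref{eq:transfer} with $G=S$ and $T_d$ replaced by $1$.
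\end{proof}

\subsection{Proof of Lemma~\ref{lem:limit}}
\label{app:limit}

\begin{proof}
By Theorem~\ref{thm:first}, $M<\infty$ and $\Cov_d(U)\to I_p$ as $\norm{d}\to\infty$. Since $R$ is bounded,
\begin{equation}
|\Ex(\theta)|\leq C(1+\norm{\theta})^{-2},\qquad\theta\in\R^p.
\label{eq:Ebound}
\end{equation}
Constants may depend on $\Pi$ and $p$, but not on $n$ or on the balls considered. Steps 2 and 3 adapt the pairing of a logarithmic estimate with an energy estimate used by \citet{Moser}.

\emph{Step 1: two identities.} For a bounded Lipschitz function $h$, put $\bar h=\phi*h$ and $\tilde h(d)=E_dh(\Theta)$. Differentiation gives
\begin{equation}
\nabla\tilde h(d)=E_d\bigl[\{U-a(d)\}\{h(d+U)-h(d)\}\bigr].
\label{eq:grad}
\end{equation}
If $h$ has compact support, \eqref{eq:stein} and integration by parts yield
\begin{equation}
\int h\Ex\,dx=\int\bar hS\,dx=\int\bigl(\bar h\norm{a}^2-2a\cdot\nabla\bar h\bigr)\,dx.
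\label{eq:leb}
\end{equation}
Without any condition on the support,
\begin{equation}
\int h\Ex\,d\Pi=\int\tilde hSm\,dx
=-\int\bigl(\tilde h\norm{a}^2+2a\cdot\nabla\tilde h\bigr)m\,dx.
\label{eq:bayes}
\end{equation}
The first equality holds because both sides are $E\{h(\Theta)S(D)\}$ under the joint law. For the second, the field $\tilde hma$ and its divergence
$m(a\cdot\nabla\tilde h+\tilde h\norm{a}^2+\tilde h\Delta\ell)$ are integrable, so the divergence integrates to zero. Identity \eqref{eq:bayes} is of the kind used by \citet{Brown} to compare Bayes risks.

\emph{Step 2: a bound for $\ell$.} We claim that
\begin{equation}
\int_{B(x,s)}\norm{a}^2\leq Cs^{p-2},\qquad0<s\leq\norm{x}/4.
\label{eq:morrey}
\end{equation}
For $s<1$ this follows from $M<\infty$. For $s\geq1$, let $\chi$ be a cutoff with values in $[0,1]$, equal to one on $B(x,s)$ and zero outside $B(x,2s)$, with $\norm{\nabla\chi}\leq1/s$. Take $h=\chi^2$. Cauchy--Schwarz gives
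$\|\nabla\bar h\|\leq2\bar h^{1/2}(\phi*\norm{\nabla\chi}^2)^{1/2}$, and so
$2|a\cdot\nabla\bar h|\leq\frac12\bar h\norm{a}^2+8\,\phi*\norm{\nabla\chi}^2$.
By \eqref{eq:leb} and \eqref{eq:Ebound},
$$
\frac12\int\bar h\norm{a}^2\leq\int\chi^2|\Ex|+8\int\norm{\nabla\chi}^2\leq Cs^{p-2}.
$$
Since $s\geq1$, $\bar h$ is bounded below on $B(x,s)$ by a positive constant depending only on $p$. This proves \eqref{eq:morrey}.

Fix $x_0$ with $s=\norm{x_0}/10\geq1$. Let $B_0=B(x_0,2s)$, and let $\ell_0$ be the average of $\ell$ over $B_0$. For every ball $B$ of radius $r$,
$$
\int_{B_0\cap B}\norm{\nabla\ell}\leq Cr^{p-1}.
$$
For $r\leq s$, this follows from \eqref{eq:morrey} and Cauchy--Schwarz on a ball of radius $2r$ centered in $B_0\cap B$. For $r>s$, use $B_0$ itself. The John--Nirenberg inequality, in the form of \citet[Theorem~7.21]{GT}, states that such a gradient bound makes the average of $\exp(\gamma|\ell-\ell_0|)$ over $B_0$ bounded, with $\gamma>0$ and the bound depending only on $p$ and $C$. Thus, for some $\gamma\in(0,1)$ independent of $x_0$,
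\begin{equation}
\int_{B_0}\exp\{\gamma(\ell-\ell_0)\}\leq Cs^p.
\label{eq:JN}
\end{equation}

\emph{Step 3: a bound for $\sqrt m$.} Since $h\mapsto\tilde h$ is not local, we use a cutoff with exponential tails. Let $\zeta(v)=\exp(v)$ for $v\leq0$ and $\zeta(v)=1+v$ for $v\geq0$, and put
$\eta(x)=\zeta(s-\norm{x-x_0})$. Both $\eta$ and $\log\eta$ are $1$-Lipschitz, and $\eta(x)\leq\min\{2s,1+\norm{x}\}$. Set
$$
\varepsilon=\gamma/(p+1),\qquad k=4M+4/\varepsilon,\qquad h=\eta^k.
$$
The ratio $\eta(d+U)/\eta(d)$ lies between $\exp(-\norm{U})$ and $\exp(\norm{U})$, and
$$
|h(d+U)-h(d)|\leq k\norm{U}\exp(k\norm{U})\,\eta(d)^{k-1}.
$$
From \eqref{eq:expmom}, \eqref{eq:grad} and Jensen's inequality we obtain
$$
\tilde h\geq\eta^k/C,\qquad
\|\nabla\tilde h\|\leq C\eta^{k-1},\qquad
E_d\,\eta(\Theta)^{k-2}\leq C\eta(d)^{k-2}.
$$
By \eqref{eq:Ebound}, $\int h|\Ex|\,d\Pi\leq C\int\eta^{k-2}\,d\Pi\leq C\int\eta^{k-2}m$. Therefore \eqref{eq:bayes} gives
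$$
\int\eta^k\norm{a}^2m\leq C\int\eta^{k-2}m+C\int\eta^{k-1}\norm{a}m.
$$
All these integrals are finite. Absorbing the last term by Young's inequality,
\begin{equation}
\int\eta^k\norm{a}^2m\leq C\int\eta^{k-2}m.
\label{eq:energy}
\end{equation}

Write $x=x_0+sy$, $\xi(y)=\eta(x)/s$, $\mu(y)=\exp\{\ell(x)-\ell_0\}$ and $v=(\xi^k\mu)^{1/2}$. Since $\xi\leq2$ and $\norm{\nabla\xi}\leq1$, \eqref{eq:energy} gives
$\norm{v}_{H^1(\R^p)}^2\leq C\int\xi^{k-2}\mu\,dy<\infty$.
Let $q=1+1/p$, and let $q_*\in(1,p+1]$ be the exponent conjugate to $q/(1-\varepsilon)$. By H\"older's inequality,
$$
\int\xi^{k-2}\mu\,dy
=\int v^{2(1-\varepsilon)}\,\xi^{k\varepsilon-2}\mu^\varepsilon\,dy
\leq\norm{v}_{L^{2q}}^{2(1-\varepsilon)}\,\|\xi^{k\varepsilon-2}\mu^\varepsilon\|_{L^{q_*}}.
$$
The last norm is bounded independently of $x_0$. On $\{\norm{y}<2\}$ this follows from \eqref{eq:JN}, because $\varepsilon q_*\leq\gamma$. On $\{\norm{y}\geq2\}$ we have $\xi\leq\exp(-s\norm{y}/2)$ and $\mu\leq\exp(2Ms\norm{y})$. As $k\varepsilon-2=4M\varepsilon+2$, it follows that $\xi^{k\varepsilon-2}\mu^\varepsilon\leq\exp(-\norm{y})$ there.

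The Sobolev embedding $H^1(\R^p)\subset L^{2q}(\R^p)$ now gives
$\norm{v}_{H^1}^2\leq C\norm{v}_{H^1}^{2(1-\varepsilon)}$, so $\norm{v}_{H^1}\leq C$. Since $\xi\geq1/2$ on $B(0,1/2)$,
\begin{equation}
\|\sqrt\mu\|_{H^1(B(0,1/2))}\leq C.
\label{eq:H1}
\end{equation}

\emph{Step 4: compactness.} Let $\ell_n(x)=\ell(t_nx)-b_n$, where $b_n$ is chosen so that $\ell_n$ has average zero on $\{1<\norm{x}<2\}$. Put
$$
u_n=\exp(\ell_n/2),\qquad N_n=t_n^p\exp(b_n),\qquad\Pi_n=\Pi(t_n\,\cdot)/N_n.
$$
By \eqref{eq:morrey}, $\nabla\ell_n$ is bounded in $L^2_\loc(\Omega)$. Poincar\'e's inequality on annuli, with symmetry when $p=1$, shows that $\ell_n$ is bounded in $H^1_\loc(\Omega)$. In particular, its averages over any fixed ball $B(x,\norm{x}/5)$ are bounded. Applying \eqref{eq:H1} with $x_0=t_nx$, we find that $u_n$ is also bounded in $H^1_\loc(\Omega)$.

By Rellich's theorem, along a subsequence $\ell_n\to\ell_*$ and $u_n\to u$ weakly in $H^1_\loc$, strongly in $L^2_\loc$ and almost everywhere. The limits satisfy $u=\exp(\ell_*/2)$ and $2\nabla u=u\nabla\ell_*$.

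\emph{Step 5: passage to the limit.} Let $g\in C_c^\infty(\Omega)$ be nonnegative and let $h_n=g(\cdot/t_n)$. Define $\bar g_n(x)=\bar h_n(t_nx)$ and $\tilde g_n(x)=\tilde h_n(t_nx)$. After rescaling, the relation $\int h_n\,d\Pi=\int\tilde h_nm$ and the identities of Step~1 become
\begin{align}
\int g\,d\Pi_n&=\int\tilde g_nu_n^2,\label{eq:n0}\\
\int gW_n\,dx&=\int\bigl(\bar g_n\norm{\nabla\ell_n}^2-2\nabla\ell_n\cdot\nabla\bar g_n\bigr),\label{eq:n1}\\
\int gW_n\,d\Pi_n&=-4\int\bigl(\tilde g_n\norm{\nabla u_n}^2+u_n\nabla u_n\cdot\nabla\tilde g_n\bigr).\label{eq:n2}
\end{align}
Let $\delta(x)$ be the distance from $x$ to the support of $g$. The set $\mathcal K=\{x:\delta(x)\leq\delta(0)/2\}$ is compact in $\Omega$. Outside $\mathcal K$, \eqref{eq:expmom} and \eqref{eq:grad} bound $\tilde g_n$ and its gradient by $C_jt_n\exp\{-jt_n\delta(x)\}$ for every $j$, and the same bound holds for $\bar g_n$ and its gradient. There we also have $\norm{\nabla\ell_n}\leq Mt_n$ and
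$|\ell_n(x)|\leq Mt_n(\norm{x}+2)\leq C_gt_n\delta(x)$.
Taking $j>C_g$ shows that the complement of $\mathcal K$ contributes $o(1)$ to the right sides of \eqref{eq:n0}--\eqref{eq:n2}.

On $\mathcal K$, Taylor's formula in \eqref{eq:grad} gives
$\nabla\tilde g_n(x)=\Cov_{t_nx}(U)\nabla g(x)+O(1/t_n)$.
Thus $\tilde g_n\to g$ and $\nabla\tilde g_n\to\nabla g$ uniformly on $\mathcal K$, and likewise for $\bar g_n$. Equation \eqref{eq:n0} now shows that $\Pi_n\to u^2\,dx$ vaguely on $\Omega$. In \eqref{eq:n1} and \eqref{eq:n2}, the left sides and the terms linear in $\nabla\ell_n$ or $\nabla u_n$ converge. Weak lower semicontinuity of the quadratic terms gives
\begin{align}
\int gW&\geq\int\bigl(g\norm{\nabla\ell_*}^2-2\nabla\ell_*\cdot\nabla g\bigr),\label{eq:super}\\
\int gWu^2&\leq-4\int\bigl(g\norm{\nabla u}^2+u\nabla u\cdot\nabla g\bigr).\label{eq:sub}
\end{align}

\emph{Step 6: the equation.} Dropping the quadratic terms gives $2\Delta\ell_*\leq W$ and $2\Delta(u^2)\geq Wu^2$ as distributions. On a ball with closure in $\Omega$, for $K$ large, the function $K\norm{x}^2-\ell_*(x)$ is therefore subharmonic. So is $u(x)^2\exp(K\tau)$, as a function of $(x,\tau)$ with $\tau\in\R$. A locally integrable subharmonic distribution is bounded almost everywhere by its ball averages, so it is locally bounded above. Hence $u$ and $1/u$ are locally bounded on $\Omega$.

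By mollification, \eqref{eq:super} and \eqref{eq:sub} now extend to all nonnegative $g\in H^1\cap L^\infty$ with compact support in $\Omega$. Let $\varphi$ be such a function. Insert $g=\varphi u$ in \eqref{eq:super} and $g=\varphi/u$ in \eqref{eq:sub}. The quadratic terms cancel in each case, leaving respectively
$$
\int\varphi Wu\geq-4\int\nabla u\cdot\nabla\varphi,
\qquad
\int\varphi Wu\leq-4\int\nabla u\cdot\nabla\varphi.
$$
This is \eqref{eq:schr}. Since $\Delta u$ is locally bounded, $u\in C^1(\Omega)$, and $u>0$ because $1/u$ is locally bounded.

Finally, every admissible $g$ has the form $\varphi u$, so \eqref{eq:super} is an equality. Comparison with \eqref{eq:n1} gives
$\int g\norm{\nabla\ell_n}^2\to\int g\norm{\nabla\ell_*}^2$ for nonnegative $g\in C_c^\infty(\Omega)$. Together with weak convergence, this proves that $\nabla\ell_n\to2\nabla\log u$ in $L^2_\loc(\Omega)$.
\end{proof}

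\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
\emph{Part (i), Step 1: the possible limits.} Lemma~\ref{lem:limit} applies to every sequence $t_n\to\infty$, with $W(re)=V(e)/r^2$. Positive solutions of such equations are well understood \citep{Pinchover}; we give the short argument needed here.

Let $w_0=w_V,w_1,\ldots$ be an orthonormal eigenbasis of $-4\Delta_\Sph+V$, with eigenvalues $\lambda_0<\lambda_1\leq\cdots$. For $p=1$, $u$ is even and only $w_0$ is needed. For a limit $u$, define
$$
z_j(\log r)=r^{(p-2)/2}\int_\Sph u(re)w_j(e)\,d\omega(e).
$$
Testing \eqref{eq:schr} against radial multiples of $w_j$ gives
$4z_j''=\{\lambda_j+(p-2)^2\}z_j$ on $\R$.
Since $z_0$ is positive on the whole line, $\lambda_0+(p-2)^2=\kappa^2$ for some $\kappa\geq0$, and
$z_0(\log r)=A_+r^{\kappa/2}+A_-r^{-\kappa/2}$ with $A_\pm\geq0$. This includes $\kappa=0$, because a positive affine function on $\R$ is constant.

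As $|w_j|\leq C_jw_0$ and $u>0$, we have $|z_j|\leq C_jz_0$. For $j\geq1$, a nonzero $z_j$ would grow faster than $z_0$ at one end of the line. Hence $z_j=0$ for $j\geq1$, and
\begin{equation}
u(re)=r^{(2-p)/2}\bigl(A_+r^{\kappa/2}+A_-r^{-\kappa/2}\bigr)w_V(e).
\label{eq:modes}
\end{equation}

\emph{Part (i), Step 2: propriety excludes the growing term.} We use a three-annulus argument of the type found in \citet{Simon}. By Theorem~\ref{thm:first}, $F$ is eventually positive. Put $J(t)=F(2t)/F(t)$, and define $F_u$ and $J_u$ in the same way from the measure $u^2\,dx$. Along a subsequence supplied by Lemma~\ref{lem:limit}, $J(\tau t_n)\to J_u(\tau)$ for each $\tau>0$.

By \eqref{eq:modes}, $F_u(\tau)$ is a combination of $\tau^{2+\kappa}$, $\tau^2$ and $\tau^{2-\kappa}$, whose coefficients are positive multiples of $A_+^2$, $A_+A_-$ and $A_-^2$. If $\kappa=0$, every $J_u$ equals $4$, so $J(t)\to4$. This contradicts $F\leq1$. Thus $\kappa>0$, and there are three cases. If $A_+=0$, then $J_u\equiv2^{2-\kappa}$. If $A_-=0$, then $J_u\equiv2^{2+\kappa}$. Otherwise $\log F_u$ is strictly convex in $\log\tau$, so $J_u$ is strictly increasing, with values between these two constants.

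Fix $b\in(2^{2-\kappa},4)$. There are $\varepsilon>0$ and $T$ such that
\begin{equation}
t\geq T,\quad J(t)\geq b
\quad\Longrightarrow\quad
J(2t)\geq\min\{J(t)+\varepsilon,4\}.
\label{eq:three}
\end{equation}
Otherwise we could choose $t_n\to\infty$ violating \eqref{eq:three} with $\varepsilon=1/n$. A limit would satisfy $J_u(1)\geq b$ and $J_u(2)\leq\min\{J_u(1),4\}$, which is impossible in each of the three cases.

If $J(t)\geq b$ for some $t\geq T$, iteration of \eqref{eq:three} gives $J(2^jt)\geq4$ for all large $j$, again contradicting $F\leq1$. Since $b$ was arbitrary, $\limsup J(t)\leq2^{2-\kappa}$. Consequently $A_+=0$ in every limit, and $J(t)\to2^{2-\kappa}$. Boundedness of $F$ now forces $\kappa\geq2$, that is, $\lambda(V)\geq p(4-p)$.

With $\beta=\kappa-2$ and $w=w_V$, every limit has $u^2\propto\psi$. The limits of $\Pi(t_n\,\cdot)/F(t_n)$ and of $t_na(t_n\,\cdot)$ thus do not depend on the subsequence. This proves that $\Pi$ has tail $(\beta,w)$, and it proves \eqref{eq:meansq}.

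\emph{Part (ii).} Necessity follows from (i) and the uniform continuity of $V$. Conversely, assume regular variation with limit $\nu$, together with \eqref{eq:taub}. By Theorem~\ref{thm:first}, $M<\infty$, so $Q$ is continuous. By \eqref{eq:taub} and the Arzel\`a--Ascoli theorem, every sequence $t_n\to\infty$ has a subsequence along which $W_n(x)=Q(t_nx)/\norm{x}^2$ converges locally uniformly on $\Omega$ to a continuous $W$.

Lemma~\ref{lem:limit} gives a positive $u$ with $W=4\Delta u/u$ and with $u^2\,dx$ proportional to $\nu$. Hence $u$ is homogeneous and, up to a constant factor, independent of the subsequence. It follows that $W$ is independent of the subsequence and homogeneous of degree $-2$. Therefore $Q(te)\to W(e)$ uniformly on $\Sph$.

\emph{Part (iii).} Define $\beta\geq0$ and $w$ by \eqref{eq:recover}. Then \eqref{eq:V} holds and $\Delta_\Sph w$ is continuous. Let $\norm{X}$ be uniform on $(1,2)$, and let $X/\norm{X}$ be independent of it with density proportional to $w^2$. Let $1/Y$ have density proportional to $s^{-1-\beta}\log^{-2}s$ on $(2,\infty)$, which is integrable also for $\beta=0$. For $r>4$, the density of $X/Y$ at $re$ is proportional to $\psi(re)L(r)$, where
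$$
L(r)=\int_1^2v^\beta\log^{-2}(r/v)\,dv.
$$
Since $rL'/L\to0$ and $r^2L''/L\to0$, both hypotheses of Proposition~\ref{prop:direct} hold.

\emph{Part (iv).} Under \eqref{eq:mean}, $a$ is bounded and vanishes at infinity. For any $t_n\to\infty$, define $\ell_n$, $u_n$ and $\Pi_n$ as in Step~4 of Appendix~\ref{app:limit}. Then $\nabla\ell_n\to\nabla\log\psi$ locally uniformly on $\Omega$, so $u_n^2$ converges locally uniformly to a positive multiple of $\psi$. The passage to the limit in \eqref{eq:n0} requires only this convergence and $M<\infty$. Hence $\Pi_n$ converges vaguely to a positive multiple of $\psi\,dx$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ratio}}
\label{app:ratio}

\begin{proof}
Statement (b) implies (a) by Theorem~\ref{thm:main}(iv). Under (c), $w$ is a positive eigenfunction with eigenvalue $c_p(\beta)$, so $w\propto w_V$ and $\lambda(V)=c_p(\beta)$. Then (a) follows from Theorem~\ref{thm:main}(i).

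Assume (a). The prior has density $\pi(x)=E\{|Y|^pf(Yx)\}$ on $\Omega$. By \eqref{eq:num}, the $j$th derivative of the integrand is bounded by $K\norm{x}^{-p-j}$, so we may differentiate three times under the expectation. Using \eqref{eq:num} again, conditionally on $Y$,
$$
\norm{x}^{p+j}\|\nabla^j\pi(x)\|\leq K\,P\bigl(c\norm{x}<\norm{\Theta}<\norm{x}/c\bigr),
\qquad j\leq3.
$$
By vague convergence, the functions $\pi_t(x)=t^p\pi(tx)/F(t)$ are therefore bounded in $C^3$ on each compact subset of $\Omega$, for large $t$. They are relatively compact in $C^2_\loc(\Omega)$, and (a) identifies their only limit point as a positive multiple of $\psi$. Evaluating $\nabla\pi_t/\pi_t$ and $\Delta\pi_t/\pi_t$ on $\Sph$ gives the hypotheses of Proposition~\ref{prop:direct}, and hence (b) and (c).

For the sufficient condition we use Breiman's lemma \citep{Breiman,CS}. It states that if $A,B\geq0$ are independent, $P(B>r)$ is regularly varying with index $-\beta$, and $EA^{\beta+\varepsilon}<\infty$, then $P(AB>r)/P(B>r)\to EA^\beta$. By symmetry, $\Theta$ has the law of $X/|Y|$. For a Borel set $\Gamma\subset\Sph$, take $B=1/|Y|$ and $A=\norm{X}\mathbf 1\{X/\norm{X}\in\Gamma\}$ to obtain
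$$
\frac{P(\norm{\Theta}>r,\ \Theta/\norm{\Theta}\in\Gamma)}{P(|Y|<1/r)}
\longrightarrow\int_\Gamma C_\beta\,d\omega.
$$
This is (a) with $w^2=C_\beta$. To see that $w\in C^2$, write $\psi(x)=\int_0^\infty y^{p+\beta-1}f(yx)\,dy$. By \eqref{eq:num}, the $j$th derivative of the integrand is at most
$K\norm{x}^{-p-j}y^{\beta-1}P(\norm{X}>cy\norm{x})$, which has an integrable bound locally uniformly in $x\in\Omega$.

Finally, let $X\sim N_p(0,\Sigma)$ and assume (a) with $\beta>0$. Then $\|\Sigma^{-1/2}\Theta\|$, which has the law of $\norm{Z}/|Y|$, has a regularly varying tail of index $-\beta$. We apply the converse of Breiman's lemma in \citet[Theorem~2.3 and Remark~2.4]{JMRS}. For independent positive $A$ and $B$ with $EA^{\beta+\varepsilon}<\infty$ and $EA^{\beta+iv}\neq0$ for all real $v$, it states that if the tail of $AB$ is regularly varying with index $-\beta$, so is the tail of $B$. Here
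$$
E\norm{Z}^{\beta+iv}=2^{(\beta+iv)/2}\,\frac{\Gamma\{(p+\beta+iv)/2\}}{\Gamma(p/2)}\neq0.
$$
Thus the tail of $1/|Y|$ is regularly varying with index $-\beta$, as required.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Berger(1976)]{Berger}
Berger, J. O. (1976). Tail minimaxity in location vector problems and its applications. \emph{Ann. Statist.} 4, 33--50.

\bibitem[Bhadra and Polson(2026)]{BP}
Bhadra, D. and Polson, N. G. (2026). Horseshoe priors for spatial small area estimation: regular variation, tail robustness, and deep learning. arXiv:2606.30659.

\bibitem[Bickel(1981)]{Bickel}
Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.} 9, 1301--1309.

\bibitem[Breiman(1965)]{Breiman}
Breiman, L. (1965). On some limit theorems similar to the arc-sin law. \emph{Theory Probab. Appl.} 10, 323--331.

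\bibitem[Brown(1971)]{Brown}
Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.

\bibitem[Carvalho et~al.(2010)]{CPS}
Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. \emph{Biometrika} 97, 465--480.

\bibitem[Cline and Samorodnitsky(1994)]{CS}
Cline, D. B. H. and Samorodnitsky, G. (1994). Subexponentiality of the product of independent random variables. \emph{Stochastic Process. Appl.} 49, 75--98.

\bibitem[Dawid(1973)]{Dawid}
Dawid, A. P. (1973). Posterior expectations for large observations. \emph{Biometrika} 60, 664--667.

\bibitem[Gilbarg and Trudinger(1983)]{GT}
Gilbarg, D. and Trudinger, N. S. (1983). \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed. Springer.

\bibitem[Hamura et~al.(2020)]{HIS}
Hamura, Y., Irie, K. and Sugasawa, S. (2020). Shrinkage with robustness: log-adjusted priors for sparse signals. arXiv:2001.08465.

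\bibitem[Hartigan(1996)]{Hartigan}
Hartigan, J. A. (1996). Locally uniform prior distributions. \emph{Ann. Statist.} 24, 160--173.

\bibitem[Jacobsen et~al.(2009)]{JMRS}
Jacobsen, M., Mikosch, T., Rosi\'nski, J. and Samorodnitsky, G. (2009). Inverse problems for regular variation of linear filters, a cancellation property for $\sigma$-finite measures and identification of stable laws. \emph{Ann. Appl. Probab.} 19, 210--242.

\bibitem[Kulkarni et~al.(2026)]{KDV}
Kulkarni, R., DasGupta, A. and Vidakovic, B. (2026). Horseshoe-type shrinkage from ratio-generated priors. arXiv:2611.33330.

\bibitem[Kumar and Magnus(2013)]{KM}
Kumar, K. and Magnus, J. R. (2013). A characterization of Bayesian robustness for a normal location parameter. \emph{Sankhy\=a B} 75, 216--237.

\bibitem[Levit(1986)]{Levit}
Levit, B. Ya. (1986). Second-order asymptotic optimality and positive solutions of Schr\"odinger's equation. \emph{Theory Probab. Appl.} 30, 333--363.

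\bibitem[Moser(1961)]{Moser}
Moser, J. (1961). On Harnack's theorem for elliptic differential equations. \emph{Comm. Pure Appl. Math.} 14, 577--591.

\bibitem[Pinchover(1994)]{Pinchover}
Pinchover, Y. (1994). On positive Liouville theorems and asymptotic behavior of solutions of Fuchsian type elliptic operators. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 11, 313--341.

\bibitem[Polson and Scott(2011)]{PS}
Polson, N. G. and Scott, J. G. (2011). Shrink globally, act locally: sparse Bayesian regularization and prediction. In \emph{Bayesian Statistics 9}, 501--538. Oxford University Press.

\bibitem[Simon(1985)]{Simon}
Simon, L. (1985). Isolated singularities of extrema of geometric variational problems. In \emph{Harmonic Mappings and Minimal Immersions}, Lecture Notes in Math. 1161, 206--277. Springer.

\bibitem[Stein(1981)]{Stein}
Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.

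\bibitem[Strawderman(1971)]{S71}
Strawderman, W. E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. \emph{Ann. Math. Statist.} 42, 385--388.

\bibitem[Strawderman(1972)]{S72}
Strawderman, W. E. (1972). On the existence of proper Bayes minimax estimators of the mean of a multivariate normal distribution. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 1, 51--55.

\end{thebibliography}

\end{document}
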